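# Proxy Causal Learning from an Optimal Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning (PCL) uses two proxies of a hidden confounder to recover causal effects, and it has been applied to policy evaluation in confounded bandits with continuous actions. We ask what happens when the logged actions were well chosen. If the logger sees the treatment-inducing proxy and maximizes its expected reward, then the completeness assumption of PCL *must* fail, however rich the proxies are, unless the action has no marginal effect.

We show that optimality also repairs this failure. With $p$-dimensional actions, the first-order condition hides $p$ directions from the bridge equation. Under the second-order condition, a gradient equation recovers all of them. For a confounder with $K$ states, a proxy with $\lceil K/(p+1)\rceil$ levels can then replace the usual $K$.

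For finite-valued proxies we determine the minimax rates. With an optimal logger and an $s$-smooth bridge function, the structural function has rate $n^{-s/(2s+p+2)}$. A policy value has rate $n^{-1/2}+\min\{\sqrt{R_0},\tau/\sqrt n\}$, where $R_0$ bounds the logger's regret and $\tau$ bounds a treatment bridge function, if there is one. Thus optimal logs allow root-$n$ policy evaluation with no treatment bridge, whereas nearly optimal logs can force the rate $n^{-1/4}$.

## 1 Introduction

The actions recorded in observational data were usually taken for a purpose. Consider an airline that sets a fare (the *treatment*) to earn revenue (the *outcome*). Both depend on unobserved demand (the *confounder*). The pricing team consults a recorded forecast, together with impressions of the market that are never recorded. Later, an analyst is asked what a flat fare or a general discount would have earned.

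Proxy causal learning addresses such questions with two measurements of the confounder. In our example, the forecast is a *treatment-inducing proxy*, and a survey of travel plans that the team did not see is an *outcome-inducing proxy*. Miao et al. [2] identify causal effects through a *bridge function*, assuming that the first proxy is *complete* for the confounder at each treatment value. Deaner [3] and Mastouri et al. [4] estimate this function by two-stage regression. Xu, Kanagawa and Gretton [1] introduce learned features, and evaluate continuous-action policies that depend on the logged action or on the treatment-inducing proxy. For finitely many actions, Wang et al. [5] use such policies to improve on the logger.

A second line of work relies on a *treatment bridge*, which acts as an importance weight [6]. Its existence can replace completeness [7, 8], and a condition of this kind is necessary for regular root-$n$ estimation when the bridge equation is the only restriction [9]. Recent methods for continuous treatments use both bridges [10, 11, 12]. These assumptions are normally read as asking for sufficiently informative proxies. We will see that they also require the pricing team to make mistakes.

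The closest precedent we know concerns production functions. Ackerberg et al. [13] and Gandhi et al. [14] show that optimal input choice can defeat proxy methods for productivity, and [14] restores identification through the firm's first-order condition. Their confounder is a scalar that enters separably and can be inverted from the firm's choice. Ours is arbitrary, enters nonseparably, and may be hidden from the logger too. We draw on the envelope theorem [15] and on Savage's description of payoffs as tangents to a convex function of beliefs [16]. Our notion of optimality is the obedience condition of [17], which Rambachan [18] tests for discrete choices under private information.

In this paper, we develop PCL for optimal and nearly optimal loggers. Section 2 describes the setting. Section 3 shows that optimality rules out completeness and, for any policy that does not itself satisfy a first-order condition, treatment bridges. It then gives new identification results, and estimators with matching minimax lower bounds. Section 4 works through examples. Proofs are in the appendices.

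## 2 Preliminaries

In this section, we recall the PCL problem and define the regret of the logger.

**Notation.** Derivatives $\nabla$ and $\partial_j$ refer to the action $a\in\mathbb R^p$ unless applied to a function of another single argument. We write $[K]=\{1,\dots,K\}$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P_U)$. A function $g(a,x)$ is *regular* if it is jointly measurable, it is $C^2$ in $a$, and $g(0,\cdot)$, $\nabla g(0,\cdot)$ and $\nabla^2g$ are bounded.

### 2.1 Problem Setting for Confounded Bandits

Let $A\in\mathbb R^p$ be a bounded logged action, and let $Y$ be the reward, with $|Y|\le B$. The confounder is $U$, the treatment-inducing proxy is $Z$, and the outcome-inducing proxy is $W$. These three take values in standard Borel spaces. Let $\mu(a,u)$ be the mean reward of action $a$ in state $u$, so that $\mathbb E[Y\mid A,U]=\mu(A,U)$.

**Assumption 1 (Structure).** $Y\perp Z\mid A,U$ and $W\perp(A,Z)\mid U$.

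**Assumption 2 (Bridge function).** There is a regular $h^*$, with $\|\nabla^2h^*\|_{\rm op}\le L$ for some $L>0$, such that $\mu(a,u)=\mathbb E[h^*(a,W)\mid U=u]$.

This is a smooth version of the bridge assumption in [5, 7]. It holds for every regular $\mu$ if $U$ is finite and the laws of $W$ given $U$ are linearly independent. Following [1], our targets are the structural function and the value of a bounded policy $\pi$ whose context $C$ satisfies $C\perp W\mid U$:
$$f_{\rm struct}(a)=\mathbb E\,\mu(a,U)=\mathbb E\,h^*(a,W),\qquad v(\pi)=\mathbb E\,\mu(\pi(C),U)=\mathbb E\,h^*(\pi(C),W).$$

PCL learns $h^*$ from the *bridge equation*
$$\mathbb E[Y-h(A,W)\mid A,Z]=0.\tag{1}$$
*Completeness at $a$* means that $\mathbb E[l(U)\mid A=a,Z]=0$ implies $l(U)=0$ almost surely. A *treatment bridge* for $\pi$ is a square integrable $q(A,Z)$ such that
$$\mathbb E\,g(\pi(C),W)=\mathbb E[q(A,Z)g(A,W)]\quad\text{for all bounded measurable }g.$$

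### 2.2 Regret of the Logging Policy

Let $Q(b\mid a,z)=\mathbb E[\mu(b,U)\mid A=a,Z=z]$ be the mean reward from replacing the logged action by $b$. The *regret* of the logger is
$$R=\mathbb E\Big[\sup_{b\in\mathbb R^p}Q(b\mid A,Z)-Q(A\mid A,Z)\Big].$$
This is the largest gain available to policies with context $C=(A,Z)$. We call the logger *optimal* if $R=0$.

By the tower property, any agent who maximizes expected reward, given information that includes $Z$, is optimal. The agent may have arbitrary private signals and need not know $U$. In particular, an analyst who finds the best policy $\pi(A,Z)$ by PCL and deploys it becomes an optimal logger.

## 3 Proxy Causal Learning with an Optimal Logger

We first show what optimality takes away from PCL, and then how to recover it. Assumptions 1 and 2 are in force throughout.

### 3.1 Failure of Completeness

Define
$$G=\mathbb E[\nabla\mu(A,U)\mid A,Z],\qquad \gamma(\pi)=\mathbb E\,\big|\mathbb E[\nabla\mu(\pi(C),U)\mid\pi(C)]\big|.$$
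Thus $\gamma(\pi)$ vanishes only if $\pi$ itself satisfies a first-order condition.

**Proposition 1.** *We have $\mathbb E|G|^2\le2LR$, and every treatment bridge for $\pi$ satisfies*
$$\gamma(\pi)^2\le2LR\;\mathbb E\,q(A,Z)^2.$$
*In particular, suppose that $R=0$. Then no policy with $\gamma(\pi)>0$ has a treatment bridge. Moreover, for $P_A$-almost every $a$, completeness fails at $a$ unless $\nabla\mu(a,U)=0$ almost surely.*

The guarantees in [1] scale with a constant $\tau_{\rm ill}$ satisfying $\|g(A,W)\|_2\le\tau_{\rm ill}\|\mathbb E[g(A,W)\mid A,Z]\|_2$. Taking $g=\partial_jh^*$ gives
$$\tau_{\rm ill}^2\ge\frac{\mathbb E|\nabla h^*(A,W)|^2}{2LR},$$
so these guarantees deteriorate as the logger improves. The dose-response treatment bridge of [11, 12] corresponds to the policy that plays an independent copy of $A$. When $R=0$, it exists only if $\nabla f_{\rm struct}(A)=0$ almost surely.

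The loss of identification is real. To show this, we use the following condition, which is needed only for impossibility results.

**Assumption 3 (Noise).** The conditional law of $(Y,W)$ given $(A,Z,U)$ dominates a fixed nonzero measure $\kappa$, in the sense that it is at least $\kappa$ on every set. Under $\kappa$, $Y$ is not a function of $W$.

**Proposition 2.** *Let $R=0$, let Assumption 3 hold, and let $\nabla f_{\rm struct}(a_0)\ne0$. There is another model that satisfies Assumption 1, has a bridge function, and has the same law of $(A,Z,W,Y)$, but whose structural function differs near $a_0$.*

The logger need not be optimal in this second model. This suggests using optimality as an identifying restriction.

### 3.2 Identification by a Gradient Equation

When $R=0$, Proposition 1 shows that $h^*$ also solves the *gradient equation*
$$\mathbb E[\nabla h(A,W)\mid A,Z]=0.\tag{2}$$
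This involves only the variables $(A,Z,W)$ used in the first stage of PCL.

**Assumption 4 (Smooth posteriors).** The law of $(A,Z)$ is equivalent to the product of Lebesgue measure on an open set $\mathcal D$ and $P_Z$. Given $(A,Z)=(a,z)$, the confounder has a jointly measurable density $\rho(a,z)$ with respect to $P_U$. The map $a\mapsto\rho(a,z)$ is $C^1$ from $\mathcal D$ to $L^2(P_U)$.

For $a\in\mathcal D$, let $H(a,z)=\langle\rho(a,z),\nabla^2\mu(a,\cdot)\rangle$ be the Hessian of $Q(\cdot\mid a,z)$ at $a$, and put
$$\begin{aligned}
\mathcal G_a&=\operatorname{span}\{\partial_j\mu(a,\cdot):j\in[p]\},\\
\mathcal N_a&=\{l\in L^2(P_U):\langle\rho(a,z),l\rangle=0\text{ for a.e. }z\},\\
\mathcal N_a^+&=\{l\in\mathcal N_a:\langle\nabla\rho(a,z),l\rangle=0\text{ for a.e. }z\}.
\end{aligned}$$
Completeness says that $\mathcal N_a=\{0\}$. We say that the *second-order condition* holds at $a$ if $H(a,z)$ is nonsingular on a set of $z$ of positive probability.

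**Theorem 3.** *Let $R=0$ and let Assumption 4 hold.*

1. *A regular $h$ solves (1) and (2) if and only if $\mathbb E[h(a,W)\mid U=\cdot]-\mu(a,\cdot)\in\mathcal N_a^+$ for every $a\in\mathcal D$.*
2. *We always have $\mathcal G_a\subseteq\mathcal N_a$. Under the second-order condition, $\dim\mathcal G_a=p$ and $\mathcal G_a\cap\mathcal N_a^+=\{0\}$.*
3. *Let $\mathcal D'=\{a\in\mathcal D:\mathcal N_a^+=\{0\}\}$. This set contains every $a$ at which the second-order condition holds and $\mathcal N_a=\mathcal G_a$. Every regular solution of (1) and (2) satisfies $\mathbb E\,h(a,W)=f_{\rm struct}(a)$ on $\mathcal D'$, and $\mathbb E\,h(\pi(C),W)=v(\pi)$ for all policies with values in $\mathcal D'$.*

The condition $\mathcal N_a=\mathcal G_a$ says that $Z$ is as complete as optimality permits. The theorem shows that this is enough: the curvature of the logger's objective reveals every direction that its first-order condition hid. For finite confounders, the criterion $\mathcal N_a^+=\{0\}$ is also necessary.

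**Proposition 4.** *In the setting of Theorem 3, let $U,W\in[K]$ and $Z\in[k]$, with every state of $U$ having positive probability and $\Gamma=(P(W=w\mid U=u))_{u,w}$ invertible. Suppose that Assumption 3 holds, that $\rho$ is $C^3$ in $a$, and that $Q(\cdot\mid a,z)$ is strongly concave uniformly in $(a,z)$. Let $\dim\mathcal N_a^+$ be constant near $a_0$.*

*Then, for each $l\in\mathcal N^+_{a_0}$ and all small $t$, some model with an optimal logger and the same law of $(A,Z,W,Y)$ has mean reward $\mu(a_0,\cdot)+tl$ at $a_0$.*

The dimension is locally constant on a dense open set, and it is at least $K-(p+1)k$. Identifying the bridge function therefore requires
$$(p+1)k\ge K,$$
in place of the usual $k\ge K$. Appendix C gives identified models whenever $p+1\le K\le(p+1)k$. The lower limit on $K$ is forced by the second-order condition, through part 2 of Theorem 3. When $K=p+1$, no treatment-inducing proxy is needed.

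The argument also extends to a logger who weighs the reward against a cost unknown to the analyst.

**Proposition 5.** *Let Assumption 4 hold, and let the logger be optimal for $\mu(a,u)-c(a)$, where $c$ is an unknown $C^2$ function. Then $\mathcal N_a$ contains the functions $\partial_j\mu(a,\cdot)-\partial_jc(a)$. Suppose that they span $\mathcal N_a$, and that $H(a,z)e$ is not almost surely constant in $z$ for any $e\neq0$.*

*If a regular $h$ solves (1) and $\mathbb E[\nabla h(A,W)\mid A,Z]$ depends only on $A$, then $\mathbb E[h(a,W)\mid U]=\mu(a,U)$. The function $h^*$ meets both requirements.*

### 3.3 Two-stage Regression with a Convex Second Stage

The models in [1] are linear in finitely many features of $W$. Suppose accordingly that
$$h^*(a,w)=\theta_0(a)+\theta(a)^\top\psi(w)$$
for a given bounded map $\psi$ into $\mathbb R^d$. The output of Stage 1 is then $M=\mathbb E[\psi(W)\mid A,Z]$. With an optimal logger, Stage 2 needs no treatment features.

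**Theorem 6.** *If $R=0$, there is a convex $V:\mathbb R^d\to(-\infty,\infty]$ with $\mathbb E[Y\mid A,Z]=V(M)$ almost surely. If $M$ has a Lebesgue density, then every such $V$ is almost surely differentiable at $M$, and almost surely*
$$h^*(A,w)=V(M)+\nabla V(M)^\top(\psi(w)-M)\quad\text{for all }w.$$

Thus the bridge function is the tangent plane of the regression of the reward on the Stage 1 output. By continuity, it is identified on the support of $A$. The density condition concerns an observable quantity, pooled over all actions. Neither Assumption 4 nor the second-order condition is needed.

### 3.4 Minimax Rate for the Structural Function

As in [1], we observe independent samples of $(A,Z,W)$, of $(A,Z,Y)$ and, for policy evaluation, of $(C,W)$. Each has size $n$.

Let $W\in[K]$ and $Z\in[k]$, where $p+1\le K\le(p+1)k$. Let $A\in\mathcal D=(-1,1)^p$, and fix $\mathcal D_0=[-r,r]^p$ with $0<r<1$. Write $\|\cdot\|_{(s)}$ for the largest essential supremum on $\mathcal D$ of the derivatives of order at most $s$, over all coordinates and discrete arguments.

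Let $P_z(a)\in\mathbb R^K$ be the density of $(A,Z,W)$ at $(a,z,\cdot)$. Let $J(a)$ be the $K\times(p+1)k$ matrix with columns $P_z(a)$ and $\partial_jP_z(a)$. Fix an integer $s>1+p/2$ and a sufficiently large constant $\Lambda$. The class $\mathcal P(R_0)$ consists of the models with
$$R\le R_0,\qquad B,\ L,\ \|h^*\|_{(s)},\ \|P_z\|_{(s+1)}\le\Lambda,\qquad J(a)J(a)^\top\succeq\Lambda^{-2}I\ \text{ on }\mathcal D_0.$$

Fix $\alpha\in(0,1/4)$. The *minimax error* $\mathcal E_n(\vartheta;\mathcal P)$ is the infimum of the accuracies with which some estimator recovers $\vartheta$ with probability at least $1-\alpha$ in every model of $\mathcal P$. Constants below depend only on $p,k,K,s,r,\Lambda,\alpha$.

**Theorem 7.** $\displaystyle\sup_{a\in\mathcal D_0}\mathcal E_n\big(f_{\rm struct}(a);\mathcal P(0)\big)\asymp n^{-s/(2s+p+2)}.$

This is the rate of an inverse problem of order one. For $p=1$ and $s=2$ it is $n^{-2/7}$, compared with the rate $n^{-2/5}$ available under completeness [10, 11].

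### 3.5 Policy Evaluation

We now allow positive regret. Among the bridge functions that fit the data, our estimator selects the one under which the logger comes closest to satisfying its first-order condition. Residuals are measured against test functions, as in [7, 19].

Let $\mathcal H$ be a class of functions differentiable in $a$, and let $\mathcal Q$ be a class of functions of $(a,z)$ bounded by one. We write $\hat{\mathbb E}$ for an average over the appropriate sample.

> **Algorithm 1.** Input: the three samples and a tolerance $\varepsilon$.
>
> 1. For $h\in\mathcal H$, define
> $$\hat D_0(h)=\sup_{q\in\mathcal Q}\big|\hat{\mathbb E}[qY]-\hat{\mathbb E}[qh]\big|,\qquad\hat D_1(h)=\max_j\sup_{q\in\mathcal Q}\big|\hat{\mathbb E}[q\,\partial_jh]\big|.$$
> 2. Let $\hat h$ minimize $\hat D_1$ subject to $\hat D_0\le\varepsilon$. If this is infeasible, take any $\hat h\in\mathcal H$.
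> 3. Return $\hat v(\pi)=\hat{\mathbb E}\,\hat h(\pi(C),W)$.

The analysis rests on a replacement for the treatment bridge. An *augmented treatment bridge* for $\pi$ is a tuple $(q_0,\dots,q_p)$ of functions of $(a,z)$ such that
$$\mathbb E\,g(\pi(C),W)=\mathbb E\Big[q_0\,g(A,W)+\sum_{j=1}^pq_j\,\partial_jg(A,W)\Big]\quad\text{for all }g\in\mathcal H.\tag{3}$$
If $R=0$ and $h^*\in\mathcal H$, this gives the weighting formula $v(\pi)=\mathbb E[q_0Y]$.

Let $\Delta_0$, $\Delta_1$ and $\Delta_2$ be the largest deviations from their means of $\hat{\mathbb E}[qY]-\hat{\mathbb E}[qh]$, $\hat{\mathbb E}[q\,\partial_jh]$ and $\hat{\mathbb E}\,h(\pi(C),W)$, respectively, over all $q,h,j$. These can be controlled by Rademacher complexities. The next bound allows arbitrary proxies.

**Proposition 8.** *Suppose that $h^*\in\mathcal H$, and that (3) holds with $q_j\in\tau_j\mathcal Q$ for constants $\tau_j\ge0$. On the event $\Delta_0\le\varepsilon$,*
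$$|\hat v(\pi)-v(\pi)|\le2\tau_0\varepsilon+2\big(\Delta_1+\sqrt{2LR}\big)\sum_{j=1}^p\tau_j+\Delta_2.$$

Return to the setting of Section 3.4. Let $\mathcal P(R_0,\tau)$ consist of the models in $\mathcal P(R_0)$, each paired with a known policy, such that:

- $(\pi(C),W)$ has a density $\nu(a)\in\mathbb R^K$ that vanishes outside $\mathcal D_0$, with $\|\nu\|_{(s)}\le\Lambda$;
- if $\tau<\infty$, then $\pi$ has a treatment bridge with $\|q\|_{(s-1)}\le\tau$.

The first condition covers smoothly randomized policies. It also covers the deterministic rule $\pi(A)=rA$ when the logged density vanishes smoothly at the boundary of $\mathcal D$.

**Theorem 9.** *There is a constant $c_0$ with the following property. Let $R_0\in[0,1]$. Suppose either that $\tau=\infty$, or that $k\ge K$ and $\tau\sqrt{R_0}\ge c_0$. Then*
$$\mathcal E_n\big(v(\pi);\mathcal P(R_0,\tau)\big)\asymp\frac1{\sqrt n}+\min\Big\{\sqrt{R_0},\ \frac{\tau}{\sqrt n}\Big\}.$$
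*Algorithm 1 attains this rate without knowing $R_0$ or $\tau$.*

By Proposition 1, the restriction $\tau\gtrsim R_0^{-1/2}$ is automatic, up to its constant, for policies with $\gamma(\pi)$ bounded below. In the most favorable case, $\tau=c_0R_0^{-1/2}$, the theorem reads as follows.

| Regret bound | Minimax error |
|---|---|
| $R_0\le n^{-1}$ | $n^{-1/2}$ |
| $n^{-1}\le R_0\le n^{-1/2}$ | $\sqrt{R_0}$ |
| $n^{-1/2}\le R_0\le1$ | $(nR_0)^{-1/2}$ |

Optimal loggers and poor loggers both allow root-$n$ evaluation. The hardest logs have regret of order $n^{-1/2}$, where the error is of order $n^{-1/4}$. Without a small regret bound, which is the case $R_0=1$, the error is of order $\min\{1,\tau/\sqrt n\}$. This does not tend to zero for the values of $\tau$ in the first row.

The case $\tau=\infty$ is a rate-sharp sensitivity analysis for the optimality assumption, in the spirit of approximate moment conditions [20]. The lower bounds in Theorems 7 and 9 hold even when $(A,Z,W,Y)$ is observed jointly.

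## 4 Examples

In this section, we illustrate the identification results in three settings.

**Binary confounder.** Let $U$ be binary, let $p=1$, and let $W$ be bounded and real, with a mean that depends on $U$. We can take $h^*(a,w)=\theta_0(a)+\theta(a)w$. Assume the conditions of Theorem 3 and the second-order condition.

The equation $G=0$ determines the posterior of $U$ from $a$ alone. Hence $Z\perp U\mid A$, and $Z$ is useless for ordinary PCL. Put $\bar y(a)=\mathbb E[Y\mid A=a]$ and $\bar w(a)=\mathbb E[W\mid A=a]$. Equations (1) and (2) become $\bar y=\theta_0+\theta\bar w$ and $\theta_0'+\theta'\bar w=0$. Differentiating them gives $\bar y'=\theta\bar w'$ and $\theta'\bar w'=-H\neq0$. Therefore
$$f_{\rm struct}(a)=\bar y(a)+\frac{\bar y'(a)}{\bar w'(a)}\big(\mathbb EW-\bar w(a)\big).$$

**Greedy logger.** Let $U,W\in[K]$ with $\Gamma$ invertible. Given $U=u$, let $Z\sim N(m_u,I_{K-1})$, where the means are affinely independent. Suppose the logger maximizes $\mathbb E[\mu(a,U)\mid Z]$ with no exploration.

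The posterior of $U$ is a diffeomorphic image of $Z$. If $\psi$ lists $K-1$ of the indicators of $W$, then $M$ has a density. Theorem 6 identifies $f_{\rm struct}$ on the support of $A$, although the action is a deterministic function of $Z$.

**Continuous confounder.** Let $A$ be uniform on $(-1,1)$. Independently, let $Z$ have a symmetric law with support $\{\pm2,\pm3,\dots\}$. Write $\phi_j(u)$ for the $j$th Fourier cosine on $[0,1]$, with amplitude one. Set
$$\rho(a,z)=1+\tfrac14a\phi_1+\tfrac14\operatorname{sign}(z)\phi_{|z|},\qquad\mu(a,\cdot)=8a\phi_1-\tfrac12a^2.$$
Then $U$ is uniform on $[0,1]$. Let $W$ equal $U$ with probability $1/2$ and be an independent uniform variable otherwise, so that every regular $\mu$ has a bridge function.

Here $Q(b\mid a,z)=ab-b^2/2$, so $R=0$ and $H=-1$. Expanding in cosines gives $\mathcal N_a=\operatorname{span}\{8\phi_1-a\}=\mathcal G_a$, and Theorem 3 applies. The density of $A$ given $(U,Z)$ is bounded away from zero. The failure of ordinary PCL is therefore not caused by a lack of overlap.

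## 5 Conclusion

We have shown that the standard assumptions of PCL are incompatible with a logger who optimizes a continuous action using the treatment-inducing proxy. The logger's first-order condition supplies the missing equations, and we have determined the resulting minimax rates for finite-valued proxies.

The incompatibility need not arise if the logger cannot see $Z$, or if $Z$ enters its objective directly, as fuel cost enters profit. Proposition 2 also shows that the required near-optimality is a substantive assumption, which the data cannot in general verify. We have not addressed optimization over neural networks or empirical performance. A natural next step is to add the squared residual of (2) to the Stage 2 loss of [1], which remains quadratic in the final-layer weights.

## Appendix A: Identifiability

Regularity permits differentiation under the conditional expectation in Assumption 2. Hence $\mu$ is regular, with $\|\nabla^2\mu\|_{\rm op}\le L$. Since $W\perp(A,Z)\mid U$, the function $h^*$ solves (1), and $G=\mathbb E[\nabla h^*(A,W)\mid A,Z]$.

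### A.1 Failure of completeness

*Proof of Proposition 1.* The function $Q(\cdot\mid A,Z)$ has an $L$-Lipschitz gradient, which equals $G$ at $A$. Therefore
$$Q(A+G/L\mid A,Z)-Q(A\mid A,Z)\ge|G|^2/(2L).$$
Taking expectations proves the first claim.

Let $\chi(a)$ be the unit vector in the direction of $\mathbb E[\nabla\mu(a,U)\mid\pi(C)=a]$. Set it to zero where this vector vanishes, and outside a bounded set containing the values of $\pi$. The function $g=\chi^\top\nabla h^*$ is bounded, so
$$\gamma(\pi)=\mathbb E\,g(\pi(C),W)=\mathbb E[q\,\chi(A)^\top G]\le(\mathbb Eq^2)^{1/2}\sqrt{2LR}.$$
Finally, if $R=0$ then $G=0$. Thus $\mathbb E[\partial_j\mu(a,U)\mid A=a,Z]=0$ for almost every $a$, which gives the last claim. ∎

All our impossibility results use the following construction.

**Lemma 10.** *Under Assumption 3 there is $c_\kappa>0$ with the following property. For every measurable $\delta(a,u)$ with $|\delta|\le c_\kappa$, there is a model satisfying Assumption 1 with the same law of $(U,A,Z,W)$, with $|Y|\le B$, and with mean reward $\mu+\delta$. Put $\bar\delta=\mathbb E[\delta(A,U)\mid A,Z]$. The $\chi^2$ divergence of the new law of $(A,Z,W,Y)$ from the old is at most $\mathbb E\bar\delta^2/(2Bc_\kappa)$.*

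*Proof.* Define
$$\omega(y,w)=\frac{y-\mathbb E_\kappa[Y\mid W=w]}{2B},\qquad c_\kappa=\int y\,\omega\,d\kappa=2B\int\omega^2d\kappa>0.$$
Add the signed measure $\delta(a,u)\,\omega\kappa/c_\kappa$ to the law of $(Y,W)$ given $(a,z,u)$. The sum is nonnegative because $|\omega|\le1$. The added measure has zero $W$-marginal, does not depend on $z$, and changes the mean of $Y$ by $\delta(a,u)$. This gives the required model.

The law of $(Y,W)$ given $(A,Z)$ changes by $\bar\delta\,\omega\kappa/c_\kappa$. The old law is at least $\kappa$, so the conditional divergence is at most $\bar\delta^2\int\omega^2d\kappa/c_\kappa^2$. Averaging proves the bound. ∎

*Proof of Proposition 2.* Let $e=\nabla f_{\rm struct}(a_0)$, and let $\chi$ be a smooth compactly supported function with $\chi(a_0)=1$. Apply Lemma 10 to $\delta=t\chi\,e^\top\nabla\mu$, with $t\neq0$ small. Then $\bar\delta=t\chi(A)e^\top G=0$, so the observed law is unchanged. The new model has bridge function $h^*+t\chi\,e^\top\nabla h^*$. Its structural function is continuous and differs by $t|e|^2$ at $a_0$. ∎

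### A.2 Identification

*Proof of Theorem 3.* All inner products below are continuous in $a$. By Assumption 4 and Fubini's theorem, if one of them vanishes for almost every $(a,z)$, then for almost every $z$ it vanishes on all of $\mathcal D$. In particular, Proposition 1 gives
$$\langle\rho(a,z),\nabla\mu(a,\cdot)\rangle=0\quad\text{on }\mathcal D,\text{ for a.e. }z.\tag{4}$$

For regular $h$, put $\delta(a,u)=\mathbb E[h(a,W)\mid U=u]-\mu(a,u)$. By Assumption 1 and (4), equations (1) and (2) are equivalent to $\langle\rho,\delta\rangle=0$ and $\langle\rho,\nabla\delta\rangle=0$, respectively. Whenever the first identity holds, the product rule gives
$$\langle\rho,\nabla\delta\rangle=-\langle\nabla\rho,\delta\rangle.\tag{5}$$
Hence the pair of equations is equivalent to $\langle\rho,\delta\rangle=0$ and $\langle\nabla\rho,\delta\rangle=0$. This proves part 1.

Equation (4) says that $\mathcal G_a\subseteq\mathcal N_a$. Differentiating it yields
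$$\langle\partial_i\rho,\partial_j\mu\rangle=-H_{ij}.\tag{6}$$
If $e^\top\nabla\mu(a,\cdot)\in\mathcal N_a^+$, then $H(a,z)e=0$ for almost every $z$. The second-order condition forces $e=0$. Since $0\in\mathcal N_a^+$, this proves both remaining claims of part 2.

The first claim of part 3 follows because $\mathcal N_a^+\subseteq\mathcal N_a$. For the second, apply part 1 on a countable dense subset of $\mathcal D'$. By continuity, for almost every $u$ we have $\delta(\cdot,u)=0$ on all of $\mathcal D'$. Thus $\mathbb E\,\delta(a,U)=0$ and $\mathbb E\,\delta(\pi(C),U)=0$. Since $C\perp W\mid U$, these are the stated identities. ∎

*Proof of Proposition 4.* Let $\Pi_a$ be the orthogonal projection onto $\mathcal N_a^+$. Near $a_0$, this space is the kernel of a $C^2$ matrix of constant rank, so $\Pi_a$ is $C^2$. Take a smooth $\chi$ with compact support in that neighborhood and $\chi(a_0)=1$.

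Apply Lemma 10 to $\delta(a,\cdot)=t\chi(a)\Pi_al$. The observed law is unchanged because $\langle\rho,\delta\rangle=0$. The new model has the regular bridge function $\Gamma^{-1}(\mu+\delta)$. By (5), $\langle\rho,\nabla\delta\rangle=0$, so $a$ remains a stationary point of $Q(\cdot\mid a,z)$. For small $t$ this function remains concave, so the logger remains optimal. ∎

*Proof of Proposition 5.* The first-order condition gives (4) with $\mu-c$ in place of $\mu$. This proves the claims about $\mathcal N_a$ and $h^*$. It also gives (6) with $\mu-c$ and $H-\nabla^2c$.

Define $\delta$ as above. By (1), $\delta(a,\cdot)\in\mathcal N_a$, so at the given point $\delta(a,\cdot)=e^\top(\nabla\mu(a,\cdot)-\nabla c(a))$ for some $e$. By (5) and (6),
$$\langle\rho(a,z),\nabla\delta(a,\cdot)\rangle=(H(a,z)-\nabla^2c(a))e.$$
On the other hand, the hypothesis on $h$ and Fubini's theorem show that, for almost every pair $(z,z')$, the function $\langle\rho(\cdot,z)-\rho(\cdot,z'),\nabla\delta\rangle$ vanishes almost everywhere on $\mathcal D$. By continuity it vanishes at $a$. Hence $H(a,z)e$ is almost surely constant in $z$, and $e=0$. ∎

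*Proof of Theorem 6.* Let $V_0(m)=\sup_b\{\theta_0(b)+\theta(b)^\top m\}$, which is convex. We have $Q(b\mid A,Z)=\theta_0(b)+\theta(b)^\top M$. Optimality therefore gives
$$\mathbb E[Y\mid A,Z]=\theta_0(A)+\theta(A)^\top M=V_0(M),$$
and $\theta(A)$ is a subgradient of $V_0$ at $M$.

Let $V$ be any convex function with $V(M)=V_0(M)$ almost surely, and put $V_1=\max\{V,V_0\}$. The boundary of the convex set $\{V_1<\infty\}$ is Lebesgue null, and $V_1$ is differentiable almost everywhere in its interior [22, Theorem 25.5]. Thus, almost surely, $V_1$ is finite near $M$ and differentiable at $M$.

Both $V$ and $V_0$ lie below $V_1$ and touch it at $M$. Every subgradient of either function at $M$ must therefore equal $\nabla V_1(M)$. Since $V$ is finite near $M$, it has a subgradient there. A convex function with a unique subgradient at a point is differentiable there [22, Theorem 25.1]. Hence $\nabla V(M)=\theta(A)$, and the formula follows. ∎

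## Appendix B: Upper Bounds

### B.1 Structural function

*Proof of the upper bound in Theorem 7.* Regard $h^*(a)$ as a vector in $\mathbb R^K$. Let $y_z(a)$ be $\mathbb E[Y\mid A=a,Z=z]$ multiplied by the density of $(A,Z)$. Equations (1) and (2) say that $y_z=P_z^\top h^*$ and $P_z^\top\partial_jh^*=0$. Hence
$$\partial_jy_z=(\partial_jP_z)^\top h^*.$$
It follows that $\|y_z\|_{(s+1)}\lesssim1$. It also follows that $J^\top h^*=y^+$, where $y^+$ lists all the $y_z$ and $\partial_jy_z$.

Take a smooth kernel $\mathsf K$, supported in $(r-1,1-r)^p$, with integral one and vanishing moments of orders $1,\dots,s$. For $\zeta\le1$, put $\mathsf K_\zeta=\zeta^{-p}\mathsf K(\cdot/\zeta)$ and
$$\hat y_z(a)=\hat{\mathbb E}[Y\mathbb 1\{Z=z\}\mathsf K_\zeta(a-A)],\qquad\hat P_z(a)_w=\hat{\mathbb E}[\mathbb 1\{Z=z,W=w\}\mathsf K_\zeta(a-A)].$$
Form $\hat y^+$ and $\hat J$ from these functions and their first derivatives.

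At $a\in\mathcal D_0$, each entry has bias $O(\zeta^s)$ by Taylor's theorem. It has variance $O(n^{-1}\zeta^{-p-2})$, because $Y$ and the density of $A$ are bounded. With $\zeta=n^{-1/(2s+p+2)}$, each root mean squared error is $O(\zeta^s)$.

Let $\hat h(a)$ minimize $|\hat J(a)^\top h-\hat y^+(a)|$ over $h\in[-\Lambda,\Lambda]^K$. Comparison with $h^*(a)$ gives
$$\Lambda^{-1}|\hat h-h^*|\le|J^\top(\hat h-h^*)|\le2\sqrt K\Lambda\|\hat J-J\|_{\rm op}+2|\hat y^+-y^+|.$$
The estimator $\hat{\mathbb E}\,\hat h(a,W)$ has error at most $|\hat h(a)-h^*(a)|+|(\hat{\mathbb E}-\mathbb E)h^*(a,W)|$. The expectation of this quantity is $O(\zeta^s)$, and Markov's inequality completes the proof. ∎

### B.2 Policy value

*Proof of Proposition 8.* Let $D_0$ and $D_1$ be the population versions of $\hat D_0$ and $\hat D_1$. We have $D_0(h^*)=0$, and $D_1(h^*)\le\sqrt{2LR}$ by Proposition 1. On the stated event $h^*$ is feasible, so
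$$D_0(\hat h)\le2\varepsilon,\qquad D_1(\hat h)\le D_1(h^*)+2\Delta_1.$$
Apply (3) to $\hat h$ and $h^*$, holding the data fixed, and subtract:
$$|\mathbb E\,\hat h(\pi(C),W)-v(\pi)|\le\tau_0D_0(\hat h)+\big(D_1(\hat h)+D_1(h^*)\big)\sum_{j=1}^p\tau_j.$$
The final averaging step adds at most $\Delta_2$. ∎

The next lemma shows that augmented treatment bridges stay bounded as the regret tends to zero. It uses integration by parts, as in average derivative estimation [21].

**Lemma 11.** *Every member of $\mathcal P(R_0,\infty)$ satisfies (3) for all $g$ that are $C^1$ in $a$, with $\|q_j\|_{(s-1)}\lesssim1$ for $j=0,\dots,p$.*

*Proof.* Since $\|J\|_{(s)}\le\Lambda$, we have $JJ^\top\succeq(2\Lambda)^{-2}I$ on a fixed neighborhood of $\mathcal D_0$. Define $\beta=J^\top(JJ^\top)^{-1}\nu$ there, and $\beta=0$ elsewhere. Then $\beta$ vanishes outside $\mathcal D_0$, and $\|\beta\|_{(s)}\lesssim1$ by the product rule. The identity $J\beta=\nu$ reads
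$$\nu=\sum_z\Big(\beta_{z0}P_z+\sum_j\beta_{zj}\partial_jP_z\Big).$$
Integration by parts has no boundary term, and gives
$$\int\nu^\top g=\sum_z\int\Big[\Big(\beta_{z0}-\sum_j\partial_j\beta_{zj}\Big)P_z^\top g-\sum_j\beta_{zj}P_z^\top\partial_jg\Big].$$
This is (3), with $q_0=\beta_{z0}-\sum_j\partial_j\beta_{zj}$ and $q_j=-\beta_{zj}$. ∎

*Proof of the upper bound in Theorem 9.* Take $\mathcal H=\{\|h\|_{(s)}\le\Lambda\}$ and $\mathcal Q=\{\|q\|_{(s-1)}\le1\}$. Since $s\ge2$, the class $\mathcal H$ is compact in $C^1$, so the minimum in Algorithm 1 is attained whenever the constraint is feasible.

Balls for $\|\cdot\|_{(s-1)}$ have supremum-norm metric entropy $O(t^{-p/(s-1)})$ at scale $t$ [23, Theorem 2.7.1]. The same bound holds for the bounded classes that define $\Delta_0,\Delta_1,\Delta_2$. Since $p/(s-1)<2$, Dudley's entropy integral converges and $\mathbb E\Delta_i\lesssim n^{-1/2}$. For $\varepsilon$ a sufficiently large constant multiple of $n^{-1/2}$, we therefore have $\max_i\Delta_i\le\varepsilon$ with probability at least $1-\alpha$.

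On this event, Proposition 8 and Lemma 11 bound the error by $O(n^{-1/2}+\sqrt{R_0})$. If $\tau<\infty$, the tuple $(q,0,\dots,0)$ also satisfies (3), which gives the bound $O((1+\tau)n^{-1/2})$. The minimum of these two bounds is the stated rate. ∎

## Appendix C: Lower Bounds

### C.1 A family of models

Let $U\in[K]$ and $\eta=1/(2K(2p+1))$. Choose mutually orthogonal vectors $e_1,\dots,e_p\in\mathbb R^K$ of length $\eta$, all orthogonal to the all-ones vector $\mathbf 1$. Let $\mathcal V$ be the orthogonal complement of $\mathbf 1,e_1,\dots,e_p$. Put
$$x(u)=\eta^{-2}(e_1(u),\dots,e_p(u)),\qquad\mu_0(a,u)=a^\top x(u)-\tfrac12|a|^2.$$

Let $(A,Z)$ be uniform on $\mathcal D\times[k]$. Given $(a,z)$, let $U$ have the probability vector
$$\varrho(a,z)=\frac{\mathbf 1}K+\sum_j(a_j+\sigma\xi_{zj})e_j+v_z(a).$$
Here $\sigma\in[0,1]$, the vectors $\xi_z\in[-1,1]^p$ sum to zero, and each $v_z$ is an affine map into $\mathcal V$ with $|v_z|\le\eta$ on $\mathcal D$. Every entry of $\varrho$ is at least $1/(2K)$, and
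$$\mathbb E[x(U)\mid A=a,Z=z]=a+\sigma\xi_z,\qquad\mathbb E\,x(U)=0.\tag{7}$$

Draw $W$ given $U$ from $\Gamma=\frac12(I+\mathbf 1\mathbf 1^\top/K)$. Put $B=2\sup_{\mathcal D\times[K]}|\mu_0|$. Draw $Y\in\{-B,B\}$ with mean $\mu_0(A,U)$, independently of $(Z,W)$ given $(A,U)$. Assumption 3 holds with $\kappa$ giving mass $1/(8K)$ to each pair $(y,w)$.

Since $P_z=(2^pk)^{-1}\Gamma^\top\varrho(\cdot,z)$, the matrix $J(a)$ has rank $K$ exactly when the vectors $\varrho(a,z)$ and $\partial_j\varrho(a,z)$ span $\mathbb R^K$. We use two designs.

**Design I.** Take $\sigma=0$, so that $R=0$. Let $v_1=0$, and let $v_z(a)=v_{z0}+\sum_ja_jv_{zj}$ for $z\ge2$. Since $(p+1)(k-1)\ge K-p-1=\dim\mathcal V$, we can choose small coefficients $v_{zj}$ that span $\mathcal V$. The vectors with $z=1$ span $\mathbf 1,e_1,\dots,e_p$, and the others supply $\mathcal V$. Thus $J$ has rank $K$.

**Design II** ($k\ge K$). Take constant vectors $v_z$ that sum to zero, such that the pairs $(\xi_z,v_z)$ span $\mathbb R^p\times\mathcal V$. This is possible because that space has dimension $K-1\le k-1$. We have $\partial_j\varrho=e_j$, and the vectors $\mathbf 1/K+v_z$ span $\mathbb R\mathbf 1+\mathcal V$. Thus $J$ has rank $K$ for every $\sigma\in[0,1]$.

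In both designs, compactness bounds $JJ^\top$ below, uniformly in $a$ and $\sigma$.

We compare each base model with its perturbation by some $\delta$, as in Lemma 10. The derivatives of each $\delta$ up to order $s$ will be bounded on $\mathbb R^p$ by a small constant. The bridge functions $\Gamma^{-1}(\mu_0+\delta)$ then obey the bounds of Section 3.4 for large $\Lambda$. It remains to check the regret and, where required, the treatment bridge.

If $n\,\mathbb E\bar\delta^2$ is below a small constant, Lemma 10 and Pinsker's inequality bound the total variation distance between the two laws of the data by $1/2$. This holds even if the first two samples record all of $(A,Z,W,Y)$. By Le Cam's two-point argument [24, Chapter 2], every estimator then errs by at least half the difference between the two targets, with probability at least $1/4>\alpha$, in one of the models.

### C.2 Structural function

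*Proof of the lower bound in Theorem 7.* Use Design I, and fix a nonzero $a_0\in\mathcal D_0$. Let $g_0$ be smooth and compactly supported, with $g_0(0)=0$ and $\nabla g_0(0)=-a_0$. For a small constant $t$ and $\zeta=n^{-1/(2s+p+2)}$, set
$$g(a)=t\zeta^{s+1}g_0\big((a-a_0)/\zeta\big),\qquad\delta(a,u)=g(a)+\nabla g(a)^\top(x(u)-a).$$
The derivatives of $\delta$ up to order $s$ are $O(t)$. By (7), the perturbed model satisfies
$$\nabla_bQ(b\mid a,z)=(I+\nabla^2g(b))(a-b).$$
For small $t$, the matrix is positive definite. Hence $Q(\cdot\mid a,z)$ decreases along every ray from $a$, and the logger is still exactly optimal.

By (7) again, $\bar\delta=g(A)$, so $n\,\mathbb E\bar\delta^2\lesssim nt^2\zeta^{2s+2+p}=t^2$. The structural functions differ at $a_0$ by
$$g(a_0)-\nabla g(a_0)^\top a_0=t\zeta^s|a_0|^2.$$
The two-point argument gives the claim. ∎

### C.3 Policy value

*Proof of the lower bound in Theorem 9.* Let $C$ be independent of all other variables, with a smooth density $\varphi$ supported in $\mathcal D_0$. Let $\pi(C)=C$, so that $v(\pi)=\int\varphi f_{\rm struct}$. The perturbations change neither the law of the third sample nor the set of treatment bridges. Use Design I if $\tau=\infty$, and Design II otherwise.

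*Treatment bridge.* In Design II, $U$ is uniform and the vectors $(1,\xi_z,v_z)$ span $\mathbb R\times\mathbb R^p\times\mathcal V$. Hence there are fixed $d_z\in\mathbb R^p$ with
$$\sum_zd_z=0,\qquad\sum_z\xi_zd_z^\top=I,\qquad\sum_zv_zd_z^\top=0.$$
For $\sigma>0$, it follows that $\sum_z(1/k-d_z^\top a/\sigma)\varrho(a,z)=\mathbf 1/K$. Therefore
$$q(a,z)=2^pk\,\varphi(a)\,(1/k-d_z^\top a/\sigma)$$
is a treatment bridge, with $\|q\|_{(s-1)}\le c_1/\sigma$ for a constant $c_1$. We set $\sigma=c_1/\tau$, which is zero when $\tau=\infty$.

*Regret.* Consider
$$\delta(a,u)=t\,\varphi(a)\,a^\top(a-x(u)).$$
With $m=a+\sigma\xi_z$, the perturbed model has
$$Q(b\mid a,z)=b^\top m-\tfrac12|b|^2+t\,\varphi(b)\,b^\top(b-m).$$
For $t\ge0$ below a fixed constant, its Hessian is at most $-I/2$ everywhere. Its gradient at $b=a$ has norm at most $c_2(\sigma+t)$, for a constant $c_2\ge1$. Strong concavity then gives $R\le c_2^2(\sigma+t)^2$.

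Put $c_0=2c_1c_2$. The hypothesis of the theorem gives $\sigma\le\sqrt{R_0}/(2c_2)\le1$. Both the base model and its perturbation therefore belong to $\mathcal P(R_0,\tau)$ when $t$ is small and $t\le\sqrt{R_0}/(2c_2)$.

*Separation.* By (7), $\bar\delta=-t\sigma\varphi(A)A^\top\xi_Z$, so $n\,\mathbb E\bar\delta^2\lesssim nt^2\sigma^2$. The policy values differ by $t\int\varphi(a)^2|a|^2da$. Taking $t$ to be a small constant multiple of $\min\{\sqrt{R_0},\tau/\sqrt n\}$ gives a lower bound of that order.

Finally, perturb the same base model by a constant $\delta$ equal to a small multiple of $n^{-1/2}$. This leaves the regret unchanged and shifts the value by $\delta$, so it gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
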